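\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem*{statescor}{Corollary~\ref{cor:states}}
\newtheorem*{groupcor}{Corollary~\ref{cor:group}}

\newcommand{\bit}{\{0,1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Partial Symmetry from Few Samples or Few States}
\author{Claude}
\date{Autonomous unpublished manuscript}

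\begin{document}
\maketitle

\begin{abstract}
Blais and Yoshida proved that a property of Boolean functions on a finite domain $\calX$ can be tested from a constant number of uniform samples exactly when it is essentially $k$-part symmetric for a constant $k$. We strengthen this theorem in two ways.

First, we determine the worst-case number of parts. A tester with $s$ samples yields at most $2^{9\cdot 2^s}$ parts, and $2^{\Omega(2^s)}$ parts can be necessary. Second, we show that a bound on memory can replace the bound on samples. Suppose that a property is tested by a time-invariant randomized machine with $w$ states, which may read \emph{arbitrarily many} samples. Then, for any fixed loss in the proximity parameter, the property is essentially $2^{O(w^2\log w)}$-part symmetric, and $2^{\Omega(w^2)}$ parts can be necessary. It follows that constant memory and a constant number of samples test exactly the same properties.

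Our methods have two further consequences.
\begin{itemize}
\item When $|\calX|\ge 84w^3/\eta$, a $w$-state $\epsilon$-tester can be replaced by an $(\epsilon+\eta)$-tester with $O(w\log w/\eta^2)$ samples. The dependence on $w$ is optimal up to the logarithm.
\item A property that is invariant under a doubly transitive group and testable with $\log_2|\calX|-O(1)$ samples is essentially determined by the density of the function. This threshold is optimal up to the additive constant.
\end{itemize}
\end{abstract}

\section{Introduction}

What can an algorithm decide about a function when it sees only values at random points? Blais and Yoshida~\cite{BY19} answered this question for algorithms that see a constant number of values: the testable properties are those that depend, essentially, on the densities of the function on a constant number of parts of its domain. This paper addresses two questions raised by that answer. How many parts are needed? And does the same structure appear if the algorithm may see as many values as it likes, but can remember very little?

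We work in the sample-based model of Goldreich, Goldwasser, and Ron~\cite{GGR98}. Let $\calX$ be a set of size $n$ and $\calY$ a set of size $q\ge2$. Unless another range is mentioned, $\calY=\bit$. The distance $\dist(f,g)$ between $f,g:\calX\to\calY$ is the fraction of points at which they differ. For a property $\calP\subseteq\calY^\calX$, we write $\calP_\epsilon$ for the set of functions within distance $\epsilon$ of a member of $\calP$, and we call all other functions \emph{$\epsilon$-far} from $\calP$.

A \emph{sample} of $f$ is a pair $(x,f(x))$ with $x$ uniform in $\calX$, and all samples are independent. An \emph{$\epsilon$-tester} accepts each $f\in\calP$ with probability at least $2/3$ and rejects each $\epsilon$-far function with probability at least $2/3$. An \emph{$s$-sample} tester reads $s\ge1$ samples and has unlimited memory. The opposite restriction gives the finite-memory model of Hellman and Cover~\cite{HC70}, which we use in its halting form.

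\begin{definition}
A \emph{$w$-state tester} has a set $W$ of $w$ states, including a start state and two absorbing states, \emph{accept} and \emph{reject}. It is specified by a stochastic matrix $M(x,y)\in\R^{W\times W}$ for each $(x,y)\in\calX\times\bit$. At every step it draws a fresh sample $(x,y)$ and moves from its current state $u$ to state $v$ with probability $M_{uv}(x,y)$. The matrices do not depend on time but are otherwise arbitrary, and the number of steps is unbounded.
\end{definition}

A property (formally, a family of properties, one per domain) is \emph{constant-sample testable} if for each $\epsilon>0$ it has $\epsilon$-testers whose number of samples is bounded independently of $\calX$. It is \emph{constant-memory testable} if the same holds for the number of states.

Finite-state testers can do things that no small sample allows. With $O(1)$ states, a tester can wait for a chosen point and read its label, or detect a single disagreement between $f$ and a fixed function. We show that these abilities do not enlarge the class of testable properties.

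\subsection{Main result}

\begin{definition}
A property is \emph{$k$-part symmetric}~\cite{BY19} if $\calX$ has a partition into at most $k$ parts such that the property is preserved by every permutation of $\calX$ that maps each part to itself. A $1$-part symmetric property is called \emph{symmetric}. We call $\calP'$ an \emph{$\epsilon$-cover} of $\calP$ if $\calP\subseteq\calP'\subseteq\calP_\epsilon$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\calP\subseteq\bit^\calX$ and $\epsilon,\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\calP$ has an $s$-sample $\epsilon$-tester, then it has a $k$-part symmetric $\epsilon$-cover with $k\le2^{9\cdot2^s}$. For a range of size $q$, the same holds with $k\le q^{9q^s}$.
\item[(ii)] If $\calP$ has an $s$-sample $\epsilon$-tester, then it has an $O(s4^s)$-state $\epsilon$-tester.
\item[(iii)] If $\calP$ has a $w$-state $\epsilon$-tester, then it has a $k$-part symmetric $(\epsilon+\eta)$-cover with $k\le(85w^3/\eta)^{2w^2}$.
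\end{enumerate}
Consequently, the following are equivalent for properties of Boolean functions:
\begin{enumerate}
\item[(a)] $\calP$ is constant-sample testable;
\item[(b)] $\calP$ is constant-memory testable;
\item[(c)] for each $\epsilon>0$, $\calP$ has a $k$-part symmetric $\epsilon$-cover with $k$ independent of $\calX$.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (c) is the theorem of Blais and Yoshida. The best previous bound in (i) was $2^{2^{O(s)}}$, with an unspecified constant in the top exponent~\cite{BY19,DT25}. The next theorem shows that the bound on $\log k$ in (i) is optimal up to an absolute constant factor, simultaneously for all ranges. In (iii), for fixed $\eta$, it is optimal up to a factor $O(\log w)$.

\begin{theorem}\label{thm:lower}
Let $q\ge2$, let $0<\epsilon\le1/10$, and let $s\ge5/\epsilon$ be an integer.
\begin{enumerate}
\item[(i)] Some property of functions with a range of size $q$ has an $s$-sample $\epsilon$-tester, and each of its $k$-part symmetric $\frac1{10}$-covers has $k\ge q^{q^s/100}$.
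\item[(ii)] If $q=2$ and $\epsilon\le1/20$, every finite-state $\epsilon$-tester for this property has $\Omega(2^{s/2}/\sqrt s)$ states.
\item[(iii)] For every $r\ge3$, some property of Boolean functions has a $(2r+5)$-state $\frac1{50}$-tester, and each of its $k$-part symmetric $\frac1{10}$-covers has $k\ge2^{r^2/2}$.
\end{enumerate}
\end{theorem}

\subsection{Applications}

Converting a finite-state tester into a sample-bounded one through a symmetric cover costs exponentially many samples. A refinement of the proof of Theorem~\ref{thm:main}(iii) brings the cost down to nearly linear.

\begin{corollary}\label{cor:states}
Let $\epsilon,\eta\in(0,1)$. If $\calP\subseteq\bit^\calX$ has a $w$-state $\epsilon$-tester, then it has an $(\epsilon+\eta)$-tester with $O(w\log w/\eta^2)$ samples when $n\ge84w^3/\eta$, and with $O(w^3/\eta^2)$ samples for every $n$.

Conversely, there is a constant $\epsilon_0>0$ such that, for all large $w$ and on arbitrarily large domains, some property has a $w$-state $\epsilon$-tester for every $\epsilon>0$ but needs $\Omega(w)$ samples to be $\epsilon_0$-tested.
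\end{corollary}

Every sample lower bound in this model therefore gives a memory lower bound that holds regardless of the number of samples.

Blais and Yoshida also showed that constant-sample testable affine-invariant properties have symmetric covers. The method behind Theorem~\ref{thm:main}(i) extends this to all doubly transitive groups, and to the best possible number of samples. Logarithms are to base $2$ throughout.

\begin{corollary}\label{cor:group}
Let $\calP\subseteq\bit^\calX$ be invariant under a doubly transitive group of permutations of $\calX$. If $\calP$ has an $s$-sample $\epsilon$-tester with $9\cdot2^s<n-1$, then it has a symmetric $\epsilon$-cover. For $\epsilon=1/10$ and infinitely many $n$, this conclusion can fail when $s=\log n+6$.
\end{corollary}

We do not settle whether the factors $\log w$ in Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:states} are needed, or whether the nearly linear bound holds on small domains.

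\subsection{Related work}

\paragraph{Samples and partial symmetry.}
Blais and Yoshida~\cite{BY19} obtain their partition by applying weak regularity to the tester. Dwork and Tankala~\cite{DT25} show that a tester computed by a small circuit gives a partition with $2^{2^{O(s)}}$ parts and controlled circuit complexity. They also show that a tester can be replaced by one that reads $O(s)$ samples and counts how many of $2^{O(s)}$ fixed functions are consistent with them. Our Lemma~\ref{lem:landmarks} is a close relative of that result, and its proof is the standard energy argument behind weak regularity~\cite{FK99,TTV09}. Our results make no claims about computational efficiency.

The sample complexity of dictators and of linear functions is studied in~\cite{BBBY12,AHW16}, and we use these as extremal examples. We know of no earlier doubly exponential lower bound on the number of parts.

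\paragraph{Testing with finite memory.}
Since~\cite{HC70}, work on time-invariant machines has mostly treated individual statistical problems. The closest result to ours is the lower bound for uniformity testing of Berg, Ordentlich, and Shayevitz~\cite{BOS22}. They observe that $w^2$ linear constraints on the input distribution fix the transition matrix, and that $w$ constraints fix a stationary distribution. They then take a vertex of the resulting polytope.

The same two dimension counts appear in our proofs. We must, however, handle an arbitrary property, and we must end with a Boolean function, since the tester promises nothing on fractional inputs. The stability of Markov chains under small relative changes of their entries is classical~\cite{OC93}. Lemma~\ref{lem:stability} is a version of it that uses only $2w$ quantities.

\subsection{Organization}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:applications} contains the applications. The rearrangement lemma used in Section~\ref{sec:main} is proved in Section~\ref{sec:rearrangement}.

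\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Overview of the proof}

\paragraph{Testers with few samples.}
We view a tester as a vector of squared length $O(q^s)$, and each input function as a unit vector. The inner product of the vectors of $f$ and $g$ is $(1-\dist(f,g))^s$. A greedy approximation of the tester by input vectors then shows that its acceptance probability is nearly determined by the distances from the input to $O(q^s)$ fixed functions. These functions define the partition. A random walk can estimate the resulting formula with few states.

\paragraph{Testers with few states.}
The behavior of a $w$-state tester depends on $w^2$ weighted sums of the input. Additive approximations to these sums do not suffice, because the tester can wait for arbitrarily rare events. We use multiplicative approximations, which no bounded partition provides on its own: a single point can dominate a sum. The following lemma shows that a bounded partition does provide them after a few points are changed.

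For $a:\calX\times\bit\to\R$ and $f:\calX\to\bit$, write
\[
a[f]=\sum_{x\in\calX}a(x,f(x)).
\]

\begin{lemma}[Rearrangement lemma]\label{lem:rearrangement}
Let $a_1,\dots,a_\ell:\calX\times\bit\to\R_{\ge0}$, let $R\ge1$ be an integer, and let $\eta\in(0,1)$. There is a partition of $\calX$ into at most $(17\ell R/\eta)^{2\ell}$ parts with the following property. Whenever $f,g:\calX\to\bit$ have the same number of ones in each part, there is a Boolean function $g'$ with $\dist(g,g')\le\eta$ and
\[
\bigl|a_i[g']-a_i[f]\bigr|\le a_i[f]/R\qquad\text{for all }i\in[\ell].
\]
\end{lemma}

No bound on the ratios between the weights is assumed.

\subsection{Few samples imply symmetry}\label{sec:samples}

Give the real functions on $\calX^s\times\calY^s$ the inner product
\[
\ip{\phi}{\psi}=\E_{\bx\in\calX^s}\sum_{\by\in\calY^s}\phi(\bx,\by)\psi(\bx,\by).
\]
For $f:\calX\to\calY$, let $e_f(\bx,\by)$ be $1$ if $y_j=f(x_j)$ for all $j$, and $0$ otherwise. Let $T(\bx,\by)$ be the probability that a given $s$-sample tester accepts the samples $(\bx,\by)$, and put $T_0=T-\frac12$. If $p(f)$ is the probability that the tester accepts $f$, then
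\begin{equation}\label{eq:hilbert}
p(f)=\tfrac12+\ip{T_0}{e_f},\qquad \|T_0\|^2\le q^s/4,\qquad \ip{e_f}{e_g}=(1-\dist(f,g))^s .
\end{equation}

\begin{lemma}\label{lem:landmarks}
For every $\gamma>0$, there are $m\le q^s/(4\gamma^2)$ functions $g_1,\dots,g_m:\calX\to\calY$ and reals $\alpha_1,\dots,\alpha_m$ with $\sum_i\alpha_i^2\le q^s/4$ such that, for all $f$,
\[
\Bigl|p(f)-\tfrac12-\sum_{i=1}^m\alpha_i(1-\dist(f,g_i))^s\Bigr|<\gamma .
\]
\end{lemma}

\begin{proof}
Given $T_{i-1}$, stop if $|\ip{T_{i-1}}{e_f}|<\gamma$ for all $f$. Otherwise choose $g_i$ so that $\alpha_i=\ip{T_{i-1}}{e_{g_i}}$ has $|\alpha_i|\ge\gamma$, and set $T_i=T_{i-1}-\alpha_ie_{g_i}$.

Since $e_{g_i}$ is a unit vector, $\|T_i\|^2=\|T_{i-1}\|^2-\alpha_i^2$. Hence $\sum_i\alpha_i^2\le q^s/4$, and the process stops after $m\le q^s/(4\gamma^2)$ steps. By~\eqref{eq:hilbert}, the expression to be bounded is $|\ip{T_m}{e_f}|$.
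\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Lemma~\ref{lem:landmarks} with $\gamma=1/6$, so that $m\le9q^s$. Let $\calP'$ consist of all $g$ for which some $f\in\calP$ has $\dist(f,g_i)=\dist(g,g_i)$ for every $i$. Clearly $\calP\subseteq\calP'$. For such $f$ and $g$ we have $p(g)>p(f)-1/3\ge1/3$, so $g$ is not $\epsilon$-far from $\calP$. Thus $\calP'$ is an $\epsilon$-cover.

Partition $\calX$ according to the value of $(g_1(x),\dots,g_m(x))$. There are at most $q^m$ parts. A permutation that maps each part to itself fixes every $g_i$. It therefore preserves distances to the $g_i$, and so preserves $\calP'$.
\end{proof}

\subsection{Few samples imply few states}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:landmarks} with $q=2$ and $\gamma=1/12$, so that $m\le36\cdot2^s$. The sum
\[
\Phi(f)=\sum_i\alpha_i(1-\dist(f,g_i))^s
\]
exceeds $1/12$ on $\calP$ and is below $-1/12$ on $\epsilon$-far functions. Let $A=\sum_i|\alpha_i|$. Then $A>0$, and $A\le3\cdot2^s$ by Cauchy--Schwarz. Put $L=\lceil12A\rceil$.

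The machine keeps a counter, initially $0$, and works in rounds. In each round it picks $i$ with probability $|\alpha_i|/A$ and reads $s$ samples. If all of them agree with $g_i$, it adds the sign of $\alpha_i$ to the counter. It accepts when the counter reaches $L$ and rejects when it reaches $-L$. It needs to store the counter, the index $i$, the position in the round, and one bit. This takes $O(Lms)=O(s4^s)$ states.

Let $p_+$ and $p_-$ be the probabilities that a round raises and lowers the counter. If $f\in\calP$, then $p_+-p_-=\Phi(f)/A>1/L$. Hence $p_+^L\ge(1+1/L)^Lp_-^L\ge2p_-^L$. By the gambler's ruin formula, the machine accepts with probability $p_+^L/(p_+^L+p_-^L)\ge2/3$. The argument for $\epsilon$-far functions is symmetric.
\end{proof}

\subsection{Few states imply symmetry}\label{sec:states}

Fix a $w$-state $\epsilon$-tester for $\calP$. On input $g$, its state is a Markov chain with transition probabilities $M_{uv}[g]/n$. For $h:W\to[0,1]$ and $u\in W$, define the upward and downward drifts
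\[
U^h_u(x,y)=\sum_{v}M_{uv}(x,y)\bigl(h(v)-h(u)\bigr)_+,\qquad
D^h_u(x,y)=\sum_{v}M_{uv}(x,y)\bigl(h(u)-h(v)\bigr)_+,
\]
where $t_+=\max\{t,0\}$.

For $f\in\calP$, let $h_f(u)$ be the probability of eventually rejecting $f$ when started from $u$. This function is $0$ at \emph{accept}, $1$ at \emph{reject}, and at most $1/3$ at the start state. Conditioning on the first step shows that $U_u^{h_f}[f]=D_u^{h_f}[f]$ for every $u$.

\begin{lemma}\label{lem:stability}
Let $f\in\calP$, $h=h_f$, $B_u=U_u^h[f]=D_u^h[f]$, and $\delta=1/(5w)$. If $g:\calX\to\bit$ satisfies
\[
U_u^h[g]\le(1+\delta)B_u\quad\text{and}\quad D_u^h[g]\ge(1-\delta)B_u\qquad\text{for all }u\in W,
\]
then $g\in\calP_\epsilon$.
\end{lemma}

\begin{proof}
Let $\kappa=(1+\delta)/(1-\delta)\le1+1/(2w)$. The hypothesis gives $U_u^h[g]\le\kappa D_u^h[g]$ for all $u$.

Let $0=t_0<t_1<\dots<t_J=1$ be the values taken by $h$, so that $J<w$. Let $\psi$ be the continuous function on $[0,1]$ with $\psi(0)=0$ and slope $\kappa^{J-j}$ on $[t_{j-1},t_j]$. Since $\kappa^w\le\sqrt e$, we have $t\le\psi(t)\le\sqrt e\,t$.

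Suppose $h(u)=t_j$. The slopes of $\psi$ are at most $\kappa^{J-j-1}$ to the right of $t_j$ and at least $\kappa^{J-j}$ to its left. Therefore
\[
\sum_vM_{uv}[g]\bigl(\psi(h(v))-\psi(h(u))\bigr)\le\kappa^{J-j-1}\bigl(U_u^h[g]-\kappa D_u^h[g]\bigr)\le0 .
\]
So on input $g$, the expected value of $\psi\circ h$ at the current state never increases. It starts at most $\sqrt e/3$. The function $\psi\circ h$ is nonnegative, and it is at least $1$ at \emph{reject}. Hence $g$ is rejected with probability at most $\sqrt e/3<2/3$, and $g$ cannot be $\epsilon$-far from $\calP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Apply Lemma~\ref{lem:rearrangement} to the $w^2$ functions $M_{uv}$, with $R=5w$. This gives at most $(85w^3/\eta)^{2w^2}$ parts. Let $\calP'$ consist of all $g$ that have the same number of ones in each part as some $f\in\calP$. This property contains $\calP$ and is invariant under permutations within the parts.

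For such $f$ and $g$, the lemma gives $g'$ with $\dist(g,g')\le\eta$ for which every $M_{uv}[g']$ lies between $(1-\delta)M_{uv}[f]$ and $(1+\delta)M_{uv}[f]$. The drifts are nonnegative combinations of the functions $M_{uv}$, so $g'$ satisfies the hypothesis of Lemma~\ref{lem:stability}. Thus $g'\in\calP_\epsilon$ and $g\in\calP_{\epsilon+\eta}$.
\end{proof}

It remains to deduce the equivalence. Part (ii) shows that (a) implies (b). Part (iii), applied with both parameters equal to $\epsilon/2$, shows that (b) implies (c). Finally, (c) implies (a) by the easy direction of~\cite{BY19}: a property with a $k$-part symmetric $\frac\epsilon2$-cover has an $\epsilon$-tester with $\mathrm{poly}(k/\epsilon)$ samples.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Lower bounds on the number of parts}

We write $H$ for Shannon entropy.

\begin{lemma}\label{lem:entropy}
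Let $\calP=\{g_1,\dots,g_N\}\subseteq\calY^\calX$ have pairwise distances greater than $1/5+2/n$. If $\calP$ has a $k$-part symmetric $\frac1{10}$-cover, then for uniform $x\in\calX$,
\[
\log k\ge H\bigl(g_1(x),\dots,g_N(x)\bigr)-N\bigl(0.47+0.1\log(q-1)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group of permutations that map each part to itself. For $\pi\in\Gamma$, the function $g_i\circ\pi$ belongs to the cover, so it is within $1/10$ of some $g_j$. A transposition moves a function by at most $2/n$, so by the assumption on distances it cannot change this index $j$. Since transpositions within parts generate $\Gamma$, we get $\dist(g_i\circ\pi,g_i)\le1/10$ for all $\pi\in\Gamma$.

Choose $\pi\in\Gamma$ uniformly, and let $Z$ be the part containing $x$. Given $Z$, the point $\pi x$ is uniform in $Z$ and independent of $x$. So $g_i(\pi x)$ is a randomized guess for $g_i(x)$ that depends only on $Z$, and it is wrong with probability at most $1/10$. Fano's inequality gives
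\[
H(g_i(x)\mid Z)\le0.47+0.1\log(q-1).
\]
The claim follows from $H(g_1(x),\dots,g_N(x))\le H(Z)+\sum_iH(g_i(x)\mid Z)$.
\end{proof}

\subsection{The example with few samples}

\begin{lemma}\label{lem:consistency}
Let $0<\epsilon\le1/10$ and $s\ge5/\epsilon$. Suppose that $\calP\subseteq\calY^\calX$ has $|\calP|\le q^s/30$ and that, for every $f$,
\begin{equation}\label{eq:bessel}
\sum_{g\in\calP}\bigl(1-\dist(f,g)-1/q\bigr)^2\le1 .
\end{equation}
Then $\calP$ has an $s$-sample $\epsilon$-tester.
\end{lemma}

\begin{proof}
Accept if some member of $\calP$ agrees with all $s$ samples. Members of $\calP$ are always accepted. For an $\epsilon$-far function $f$, put $a_g=1-\dist(f,g)$. The acceptance probability is at most $\sum_{g\in\calP}a_g^s$, and we split this sum into three.
\begin{itemize}
\item The terms with $a_g\le(1+1/s)/q$ contribute at most $|\calP|\,e\,q^{-s}<0.1$.
\item If $(1+1/s)/q<a_g\le3/4$, then $a_g\le(s+1)(a_g-1/q)$. By~\eqref{eq:bessel}, these terms contribute at most $(s+1)^2(3/4)^{s-2}$, which is less than $0.1$ because $s\ge50$.
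\item By~\eqref{eq:bessel}, at most $16$ terms have $a_g>3/4$. They contribute at most $16(1-\epsilon)^s\le16e^{-5}<0.11$.
\end{itemize}
The total is less than $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Let $N=\lfloor q^s/30\rfloor\ge q^s/40$ and $\calX=\calY^N$. Let $\calP$ consist of the $N$ dictators $g_i(x)=x_i$.

Associate with each $f$ the vector $\chi_f(x,y)=\mathbf 1[f(x)=y]-1/q$. In the inner product $\E_x\sum_y$, we have $\ip{\chi_f}{\chi_g}=1-\dist(f,g)-1/q$. All these vectors have length at most $1$, and those of the dictators are orthogonal. Bessel's inequality therefore gives~\eqref{eq:bessel}, so $\calP$ has an $s$-sample $\epsilon$-tester.

The dictators have pairwise distance at least $1/2$ and joint entropy $N\log q$. By Lemma~\ref{lem:entropy}, every $k$-part symmetric $\frac1{10}$-cover has
\[
\log k\ge0.43\,N\log q\ge\frac{q^s}{100}\log q .
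\]
This proves (i).

For (ii), apply Theorem~\ref{thm:main}(iii) with $\eta=1/20$ to a $w$-state $\epsilon$-tester. Together with (i), it gives $2w^2\log(1700w^3)\ge2^s/100$. Hence $w=\Omega(2^{s/2}/\sqrt s)$.
\end{proof}

\subsection{The example with few states}

The idea is to assign a dictator to each of $r^2$ transitions, and to let a few points of the input say which one should be checked.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $\calX$ consist of the cube $C=\bit^{r\times r}$ and $2r$ extra points $a_1,\dots,a_r,b_1,\dots,b_r$. Let $\calP=\{g_{ij}:i,j\in[r]\}$, where $g_{ij}(x)=x_{ij}$ on $C$, and $g_{ij}$ is $1$ at $a_i$ and $b_j$ and $0$ at the other extra points.

Since $r\ge3$, we have $|C|/n>0.98$. The pairwise distances therefore exceed $0.49$, and the joint entropy is at least $0.98r^2$. Lemma~\ref{lem:entropy} gives $\log k\ge r^2/2$.

We now describe the tester. Besides \emph{accept} and \emph{reject}, it has two waiting states, a hub, and states $A_1,\dots,A_r,B_1,\dots,B_r$. It starts in the first waiting state. Let $\zeta>0$ be small.
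\begin{itemize}
\item The first waiting state moves to the second on any sample $(a_i,1)$. The second moves to the hub on any sample $(b_j,1)$. On other samples, a waiting state rejects with probability $\zeta$ and otherwise stays.
\item The hub accepts with probability $\zeta$. Otherwise it moves to $A_i$ if the sample is $(a_i,1)$, and stays if the sample is not of this form.
\item State $A_i$ picks $j\in[r]$ uniformly. It moves to $B_j$ if the sample $(x,y)$ has $x\in C$ and $y\ne x_{ij}$, and to the hub otherwise.
\item State $B_j$ rejects on the sample $(b_j,1)$ and otherwise moves to the hub.
\end{itemize}
A function in $\calP$ reaches the hub with probability at least $1-2n\zeta$, and is then accepted with probability $1$.

Now let $f$ be $\frac1{50}$-far from $\calP$. As $2r/n<1/50$, the function $f$ differs from every $g_{ij}$ somewhere on $C$. If $f$ vanishes on all the $a_i$ or on all the $b_j$, it is rejected in a waiting state with probability $1$. Otherwise, each visit to the hub leads to rejection within three steps with probability at least $(1-\zeta)/(rn^3)$, and to acceptance with probability $\zeta$. For small enough $\zeta$, the error is at most $1/3$ in every case.
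\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Trading states for samples}

Lemma~\ref{lem:stability} involves only $2w$ sums, although which sums they are depends on $f$. We show that one family of sets of VC dimension $O(w\log w)$ controls these sums for all $f$ at once. We use three published results.
\begin{itemize}
\item \emph{Sign patterns}~\cite{War68,PR93}. Any $N\ge d$ polynomials of degree at most $2$ in $d$ real variables realize at most $(O(N/d))^d$ sign vectors in $\{-,0,+\}^N$.
\item \emph{Uniform convergence}~\cite{Tal94}. For a family of sets of VC dimension at most $V\ge1$, the empirical frequencies in $O(V/\gamma^2)$ independent draws are, with probability at least $2/3$, all within $\gamma$ of the true probabilities.
\item \emph{Hard formulas}~\cite{BHR05}. There is $\epsilon_0>0$ such that, for all large $N$, some 3CNF formula with $N$ variables and $O(N)$ clauses has a set of satisfying assignments that needs $\Omega(N)$ queries to be $\epsilon_0$-tested, even adaptively and with two-sided error.
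\end{itemize}

Fix a $w$-state $\epsilon$-tester for $\calP$. For $h\in[0,1]^W$ and $\tau\in\R_{\ge0}^W$, define vectors in $\R^{2w}$ by
\[
c(x,y)=\Bigl(U_u^h(x,y),\ -\min\{D_u^h(x,y),\tau_u\}\Bigr)_{u\in W},\qquad z(x)=c(x,1)-c(x,0).
\]
Let $\calS$ be the family of all sets $\{x:\lambda\cdot z(x)>t\}$, as $h$, $\tau$, $\lambda\in\R^{2w}$, and $t\in\R$ vary.

\begin{lemma}\label{lem:vc}
The family $\calS$ has VC dimension $O(w\log w)$.
\end{lemma}

\begin{proof}
There are $4w+1$ real parameters. Fix $m\ge4w+1$ points of $\calX$.

The values of $h$ can be ordered, allowing ties, in at most $w^w$ ways. Once this order is fixed, all drifts are linear in $h$. The $2wm$ linear functions $D_u^h(x,y)-\tau_u$ at the fixed points then have $(wm)^{O(w)}$ sign vectors. Once these signs are also fixed, the $m$ expressions $\lambda\cdot z(x)-t$ are polynomials of degree at most $2$, and they have $m^{O(w)}$ sign vectors.

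So $\calS$ cuts out $(wm)^{O(w)}$ subsets of the $m$ points. This is less than $2^m$ when $m$ is a large enough constant multiple of $w\log w$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $f\in\calP$ and $g:\calX\to\bit$ satisfy $\bigl|\sum_{x\in S}(g(x)-f(x))\bigr|\le\gamma n$ for all $S\in\calS$. Then $g\in\calP_{\epsilon+2\gamma+42w^3/n}$.
\end{lemma}

\begin{proof}
Take $h$, $B_u$, and $\delta$ as in Lemma~\ref{lem:stability}, and put $\tau_u=B_u/(10w^2)$. We start from $f$ and change as many values as possible to those of $g$, while keeping the drifts under control.

Let $K$ be the set of $x$ for which $U_u^h(x,f(x))>\tau_u$ or $D_u^h(x,f(x))>\tau_u$ for some $u$. Each of these $2w$ conditions holds for at most $10w^2$ points (and for none if $B_u=0$). Hence $|K|\le20w^3$. Let $F=\{x\notin K:f(x)\ne g(x)\}$, and define
\[
\Delta(x)=c(x,g(x))-c(x,f(x))=(g(x)-f(x))\,z(x).
\]
For $x\in F$, both coordinates of $\Delta(x)$ indexed by $u$ are at least $-\tau_u$.

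Consider the linear program
\[
\text{minimize }\sum_{x\in F}(1-\xi_x)\quad\text{subject to}\quad\xi\in[0,1]^F,\quad\sum_{x\in F}\xi_x\Delta(x)\le0 .
\]
It is feasible, since $\xi=0$ is allowed. By duality, its value is
\[
\mathrm{OPT}=\max_{\lambda\ge0}\sum_{x\in F}\min\{1,\lambda\cdot\Delta(x)\}.
\]
Let $\clip(a)$ be the point of $[-1,1]$ nearest to $a$. This function is odd and is at least $\min\{1,a\}$. Also, $\Delta$ vanishes outside $F\cup K$. So for an optimal $\lambda$,
\[
\mathrm{OPT}\le|K|+\sum_{x\in\calX}(g(x)-f(x))\clip(\lambda\cdot z(x))\le|K|+2\gamma n .
\]
The last step uses $\clip(a)=\int_0^1(\mathbf 1[a>t]-\mathbf 1[-a>t])\,dt$ and the hypothesis on $\calS$.

We now round, in the manner of Beck and Fiala~\cite{BF81}. An optimal vertex $\xi$ has at most $2w$ fractional coordinates. Let $F'=\{x\in F:\xi_x=1\}$, and let $g'$ equal $g$ on $F'$ and $f$ elsewhere. The number of points at which $g'$ and $g$ differ is at most
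\[
|K|+\mathrm{OPT}+2w\le2\gamma n+42w^3 .
\]
Dropping the fractional terms raises each of the two constraints indexed by $u$ by at most $2w\tau_u=\delta B_u$. So both coordinates of $\sum_{x\in F'}\Delta(x)$ indexed by $u$ are at most $\delta B_u$.

The first coordinate gives $U_u^h[g']\le(1+\delta)B_u$. For the second, note that on $F'$ the truncation at $\tau_u$ leaves $D_u^h(x,f(x))$ unchanged and can only lower $D_u^h(x,g(x))$. Hence $D_u^h[g']\ge(1-\delta)B_u$. By Lemma~\ref{lem:stability}, $g'\in\calP_\epsilon$.
\end{proof}

\begin{statescor}[Restated]
A $w$-state $\epsilon$-tester yields an $(\epsilon+\eta)$-tester with $O(w\log w/\eta^2)$ samples when $n\ge84w^3/\eta$, and with $O(w^3/\eta^2)$ samples for every $n$. For a constant $\epsilon_0>0$, all large $w$, and arbitrarily large domains, some property has a $w$-state $\epsilon$-tester for every $\epsilon>0$ but needs $\Omega(w)$ samples to be $\epsilon_0$-tested.
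\end{statescor}

\begin{proof}
Suppose that $n\ge84w^3/\eta$, and let $g$ be the input. The sets $S\cap g^{-1}(1)$ with $S\in\calS$ have VC dimension $O(w\log w)$. With $O(w\log w/\eta^2)$ samples we can therefore, with probability at least $2/3$, estimate all the quantities $\frac1n\sum_{x\in S}g(x)$ to within $\eta/8$. Accept if the corresponding quantities of some $f\in\calP$ are all within $\eta/8$ of the estimates.

Assume that the estimates are accurate. If $g\in\calP$, we accept. If we accept, then Lemma~\ref{lem:repair} with $\gamma=\eta/4$ gives $g\in\calP_{\epsilon+\eta}$.

If $n<84w^3/\eta$, draw $s=O(n/\eta)=O(w^3/\eta^2)$ samples and accept if some member of $\calP$ agrees with all of them. A function that is $(\epsilon+\eta)$-far is accepted with probability at most $2^n(1-\eta)^s\le1/3$.

For the lower bound, take a hard formula on $N$ variables, and split $\calX$ into $N$ equal blocks of any size. Let $\calP$ consist of the functions that are constant on each block and whose block values satisfy the formula. A sample of a block-constant function can be simulated by one query to the corresponding assignment, and distances are preserved. So $\epsilon_0$-testing $\calP$ needs $\Omega(N)$ samples.

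On the other hand, $f\notin\calP$ exactly when $f$ exhibits one of $O(N)$ patterns, each made of at most three pairs (block, label). A pattern is either two different labels in one block or a falsifying assignment of a clause. At its start state, our machine accepts with a tiny probability $\zeta$. Otherwise it picks a random pattern, rejects if the next samples spell out that pattern, and returns to the start if they do not. It has $O(N)$ states and accepts each member of $\calP$ with probability $1$. For small $\zeta$, it rejects every other function with probability at least $2/3$. Taking $N=\Theta(w)$ completes the proof.
\end{proof}

This example also shows that time invariance is necessary in Theorem~\ref{thm:main}. If transitions could depend on time, $O(1)$ states would suffice to search for the patterns one after another.

\subsection{Doubly transitive properties}

\begin{groupcor}[Restated]
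If $\calP\subseteq\bit^\calX$ is invariant under a doubly transitive group and has an $s$-sample $\epsilon$-tester with $9\cdot2^s<n-1$, then it has a symmetric $\epsilon$-cover. For $\epsilon=1/10$ and infinitely many $n$, this can fail when $s=\log n+6$.
\end{groupcor}

\begin{proof}
We use the notation of Section~\ref{sec:samples}. Let $\pi$ be a uniformly random element of the group. Define $\bar e_f=\E_\pi e_{f\circ\pi}$ and $\bar p(f)=\frac12+\ip{T_0}{\bar e_f}$. By invariance, $\bar p\ge2/3$ on $\calP$ and $\bar p\le1/3$ on $\epsilon$-far functions.

Let $f$ have density $\theta$. Put $a=\theta^2+(1-\theta)^2$ and $b_\theta(\bx,\by)=\prod_j\theta^{y_j}(1-\theta)^{1-y_j}$. We claim that
\begin{equation}\label{eq:close}
\|\bar e_f-b_\theta\|^2\le1/(n-1).
\end{equation}
For constant $f$ the left side is $0$, so assume $a<1$.

Write $1-\dist(f,f\circ\pi)=a+Z$, where $Z=2\E_xf(x)f(\pi x)-2\theta^2$. By double transitivity, $(\pi x,\pi x')$ is a uniform pair of distinct points whenever $x\ne x'$. The first two moments of $Z$ are therefore the same as for a uniform permutation of $\calX$. In that case $\sum_xf(x)f(\pi x)$ is hypergeometric, with mean $\theta^2n$ and variance $n^2\theta^2(1-\theta)^2/(n-1)$. Hence
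\[
\E Z=0,\qquad \E Z^2=(1-a)^2/(n-1).
\]
We have $\ip{\bar e_f}{b_\theta}=\|b_\theta\|^2=a^s$ and $\|\bar e_f\|^2=\E(a+Z)^s$. So the left side of~\eqref{eq:close} equals $\E(a+Z)^s-a^s$. For $t\in[0,1]$,
\[
t^s-a^s-sa^{s-1}(t-a)=(t-a)^2\sum_{j=0}^{s-2}(j+1)a^jt^{s-2-j}\le\frac{(t-a)^2}{(1-a)^2}.
\]
Setting $t=a+Z$ and taking expectations proves~\eqref{eq:close}.

If $f$ and $g$ have the same density, then~\eqref{eq:hilbert} and~\eqref{eq:close} give
\[
|\bar p(f)-\bar p(g)|\le\sqrt{2^s/(n-1)}<1/3 .
\]
So the functions that have the same density as a member of $\calP$ form a symmetric $\epsilon$-cover.

For the last statement, let $\calP$ be the set of $2n$ affine functions from $\F_2^d$ to $\F_2$, where $n=2^d$ is large. It is invariant under the affine group, which is doubly transitive. By Parseval's identity, the sum in~\eqref{eq:bessel} equals $1/2$. Lemma~\ref{lem:consistency} thus gives a $\frac1{10}$-tester with $d+6$ samples. A symmetric cover would contain all $\binom n{n/2}$ balanced functions, but $|\calP_{1/10}|\le2n\cdot2^{0.47n}$.
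\end{proof}

\section{Proof of the rearrangement lemma}\label{sec:rearrangement}

Let $b=\lfloor\eta n/(4\ell R)\rfloor$. If $b=0$, then $n<4\ell R/\eta$, and the partition into single points works with $g'=g=f$. So assume $b\ge1$, which gives $b\ge\eta n/(8\ell R)$.

\paragraph{The partition.}
For each $i$, list the $2n$ elements of $\calX\times\bit$ in nonincreasing order of $a_i$. Cut the list into consecutive \emph{$i$-blocks} of size $b$, the last of which may be smaller. There are at most $\lceil2n/b\rceil\le17\ell R/\eta$ such blocks.

Put $x$ and $x'$ in the same part if, for every $i\in[\ell]$ and $y\in\bit$, the pairs $(x,y)$ and $(x',y)$ lie in the same $i$-block. This gives at most $(17\ell R/\eta)^{2\ell}$ parts.

Write $G(f)=\{(x,f(x)):x\in\calX\}$. Each block is a union of sets $S\times\{y\}$, where $S$ is a part. So the number of elements of $G(f)$ in each block is determined by the numbers of ones of $f$ in the parts.

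\paragraph{The function $g'$.}
Let $f$ and $g$ be as in the lemma. The \emph{$i$-head} is the shortest initial run of $i$-blocks that contains at least $Rb$ elements of $G(f)$. It exists because $Rb\le n$, and it contains at most $Rb+b\le2Rb$ elements of $G(f)$. Let $K$ be the set of $x$ such that $(x,f(x))$ lies in some head. Then $|K|\le2\ell Rb\le\eta n/2$.

Start with $g'=g$. Suppose that $g'(x)\ne f(x)$ for some $x\in K$. The two functions have equally many ones in the part containing $x$, so that part contains a point $x'$ at which they disagree in the opposite direction. Swap the values of $g'$ at $x$ and $x'$. Both points now agree with $f$, and the number of ones in each part is unchanged. After at most $|K|$ swaps, $g'$ agrees with $f$ on $K$, and $\dist(g,g')\le2|K|/n\le\eta$.

\paragraph{Comparing the sums.}
Fix $i$. Each $i$-block contains equally many elements of $G(f)$ and $G(g')$. Moreover, every element of $G(f)$ in the $i$-head belongs to $G(g')$. The two sets therefore coincide on the $i$-head.

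In any later block, their contributions to $a_i[f]$ and $a_i[g']$ differ by at most $b$ times the difference between the largest and smallest weights in that block. Let $\mu$ be the largest weight outside the $i$-head, or $0$ if there is none. The weights are sorted and nonnegative, so these differences add up to at most $\mu$. Hence
\[
\bigl|a_i[g']-a_i[f]\bigr|\le b\mu .
\]
The $i$-head contains at least $Rb$ elements of $G(f)$, each of weight at least $\mu$. So $a_i[f]\ge Rb\mu$, which completes the proof.
\qed

\end{document}
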